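# No Way Back: Stochastic TMLE Can Select the Worst Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic TMLE (Li, Wang and Gan, 2026) takes $K$ targeting steps on mini-batches of size $B$, then refines on the full sample until the efficient influence function equation holds. It has been suggested that this hybrid keeps the guarantees of TMLE and that its noise helps it find better roots. We show that both suggestions fail for one of its benchmark targets, the variance of the conditional treatment effect with the linear least-squares fluctuation. We assume bounded noisy outcomes, a consistent initial fit, and effect heterogeneity not explained by the propensity score. The propensity is known, lies in $[0.15,0.85]$, and has a bounded density that is bounded below near $1/2$.

Our main result is a lower bound for every rule that chooses steps $|\epsilon_k|\le1/32$. Once $\sum_k(2\epsilon_k)^2\ge\tau$, every root reachable afterwards reports asymptotically at most a fraction $(1+\gamma\tau^2)^{-1/4}$ of the true variance, for a constant $\gamma>0$. For such steps and $B\to\infty$, the hybrid is consistent if and only if $K/B\to0$. It converges to the root with no heterogeneity if and only if $K/B\to\infty$. That root is asymptotically the worst reachable one, in both error and training loss. Without any step bound, we find the exact limit when $B\to\infty$ and $K/B\to t$, and show that it is of order $1/(1+t)$.

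## 1 Introduction

Targeted Minimum Loss-based Estimation (TMLE) [2] corrects an initial fit by moving it along fluctuation submodels until the empirical mean of the efficient influence function (EIF) vanishes. For a scalar target this is one equation on a large space of fits, so it has many roots [4]. Valid inference requires a root that is still close to the truth.

Li, Wang and Gan [1] recently proposed Stochastic TMLE (STMLE), which fits each fluctuation on a mini-batch. They prove that the loss reduction available from one more full-sample step is small on average. A final full-batch phase then produces a root. On this basis they argue that the method retains the statistical properties of TMLE, whenever the switch is made [1, Section 1 and Appendix B.1]. Under an assumption on how the last batch selects a basin, they also show that noise favors roots of low loss [1, Theorem 3.5], and they leave a fuller analysis open.

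This raises two questions. Which root does stochastic targeting select, and can refinement repair a poor selection? We answer both for the variance of the conditional treatment effect (VTE). It is the only benchmark in [1] whose fluctuation direction depends on the current fit.

**Table 1:** Results under Assumption 2.1, all after refinement. The true VTE is $\psi_0>0$, and "bounded" means $|\epsilon_k|\le1/32$.

| Procedure | Steps | Regime | Asymptotic estimate | Reference |
|---|---|---|---|---|
| Any step rule | bounded | $\sum(2\epsilon_k)^2\ge\tau$ | $\le\psi_0(1+\gamma\tau^2)^{-1/4}$ | Theorem 3.2 |
| STMLE | any | $B\to\infty$, $K/B\to t$ | $\psi(t)\asymp1/(1+t)$ | Theorem 3.3 |
| STMLE | bounded | $B\to\infty$, $K/B\to\infty$ | $0$ | Corollary 3.5 |
| STMLE started at the truth | bounded | any $B$, $K\to\infty$ at fixed $n$ | $O_P(1/n)$ | Theorem 3.6 |
| S$^+$TMLE in Example 2.2 | bounded | unequal first weights | $<\psi_0$ | Corollary 4.1 |

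**Technical Challenges.** An expansion around the truth cannot identify the selected root, because the fit travels a distance of constant order. A lower bound must also cover every later refinement, whose steps depend on the data and are unlimited in number. Finally, the fitted heterogeneity can concentrate on very few observations, where laws of large numbers do not apply.

**Our Contributions.** We show that VTE targeting is a polynomial iteration in a fixed symmetric matrix. Every bounded step, of either sign, changes a certain comparison between spectral components in the same direction. This gives a lower bound on the bias that is uniform over all step rules.

We then compute how quickly mini-batch noise drives this process. For the batch size $B=\sqrt n$ suggested in [1, Appendix B.2], $K/B$ is the number of passes over the data. The hybrid is then inconsistent after any fixed positive fraction of a pass, and after $t$ passes it reports a fraction of order $1/(1+t)$ of the VTE. Throughout such a run, the convergence measure of [1] tends to zero uniformly. The formal theorems of [1] are therefore not contradicted, but they cannot be strengthened to general guarantees of consistency or of favorable root selection.

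### 1.1 Related Work

Besides [1], the closest TMLE works are [3, 4, 5]. Li and Gan [4] prove convergence of full-batch TMLE and describe its roots as a submanifold. Levy et al. [3] develop TMLE for the VTE and derive its remainder, whose negative quadratic term explains the sign of the bias found here. Van der Laan and Gruber [5] introduce universal least favorable submodels, and a recent analysis of that construction is [6]. They conjectured that these submodels preserve the initial fit better than iterated local ones, while the VTE simulations of [3] found no appreciable difference. Under mini-batching, our results show that the local submodel can lose all of the signal.

Several related ideas come from optimization. Noise-induced motion along a manifold of equilibria was studied by Katzenberger [7] and, for SGD, in [8]. SGD can converge to local maxima [9] or collapse to simple invariant sets [10]. Our Lemma 3.1 is analogous to the pathwise analysis of diagonal linear networks by Even et al. [11], where discrete steps erode a quantity that gradient flow conserves. Following a line-search method through a spectral measure goes back to Akaike [12]. These works do not give a bias bound over all subsequent targeting steps or identify the root selected by STMLE.

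## 2 Stochastic TMLE Revisited

**Setup and Notation.** Let $O_i=(W_i,A_i,Y_i)$, $i\le n$, be i.i.d. from $\mathbf P_0$, with binary treatment $A$. Write $P_n$ for the sample mean, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. Put

$$g(W)=\mathbf P_0(A=1\mid W),\qquad h=\frac Ag-\frac{1-A}{1-g},\qquad w=\frac1{g(1-g)}=\mathbb E[h^2\mid W].$$

Let $Q^\circ(A,W)=\mathbb E[Y\mid A,W]$, $b^\circ=Q^\circ(1,\cdot)-Q^\circ(0,\cdot)$, $c^\circ=b^\circ-\mathbb Eb^\circ$ and $e^\circ=Y-Q^\circ(A,W)$. The target is $\psi_0=\mathbb E(c^\circ)^2$.

For a fit $Q$, let $b=Q(1,\cdot)-Q(0,\cdot)$, $c=b-P_nb$ and $r=Y-Q(A,W)$. Define

$$\hat\Psi=P_nc^2,\qquad L_n=P_nr^2,\qquad Z=P_n[hcr],\qquad D=P_n[h^2c^2].$$

The estimated EIF is $2hcr+c^2-\hat\Psi$ [3]. Its sample mean is $2Z$, so a *root* is a fit with $Z=0$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\mathbf P_0$.

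**Algorithm Overview.** We use the squared loss and the fluctuation $Q(\epsilon)=Q+2\epsilon hc$ of [1, Appendix I.1], and write $\delta=2\epsilon$. The search set $\mathcal E$ is a closed interval with $0$ in its interior, possibly $\mathbb R$. We call it *small* if $\mathcal E=[-\bar\epsilon,\bar\epsilon]$ with $0<\bar\epsilon\le1/32$.

Each STMLE step minimizes the loss over $\mathcal E$ on $B$ fresh indices drawn uniformly with replacement. For compact $\mathcal E$, ties go to the smallest $\epsilon$, as in [1]. The *hybrid* takes $K$ such steps, continues with full-batch steps, and returns any limit point $Q_{\rm ST}$. Its estimate is $\hat\Psi_{\rm ST}$. Classical TMLE is the case $K=0$.

On the mean-zero vectors of $\mathbb R^n$, define

$$M_nf=wf-P_n(wf).$$

This operator is symmetric, and $\langle f,M_nf\rangle_n=P_n[wf^2]$. Since $h(1,W)-h(0,W)=w$, any sequence of steps gives

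$$c_k=p_k(M_n)c_0,\qquad p_k(\lambda)=\prod_{j<k}(1+\delta_j\lambda).\tag{1}$$

Moreover $Q_k=Q_0+hu_k$, where $u_k=\sum_{j<k}\delta_jc_j=M_n^{-1}(c_k-c_0)$. With $e=Y-Q_0(A,W)$, the residual is $r=e-hu$. We can therefore treat $\hat\Psi,L_n,Z,D$ as functions of the *state* $c$.

A full-batch step lowers $L_n$ by

$$\Delta=\max_{\delta\in2\mathcal E}(2\delta Z-\delta^2D),$$

which is the convergence measure of [1]. The loss is coercive in $u$, so the refinement iterates are bounded and $\Delta\to0$. Hence $Z\to0$, and $Q_{\rm ST}$ exists and is a root.

**Regularity Conditions.** The following assumption holds throughout.

**Assumption 2.1.** For some $v_0>0$:

- (a) $|Y|\le1$ and $\operatorname{Var}(Y\mid A,W)\ge v_0$.
- (b) The propensity $g$ is known and takes values in $[0.15,0.85]$. The variable $g(W)$ has a bounded density that is bounded away from zero near $1/2$.
- (c) $\operatorname{Var}(b^\circ(W)\mid g(W))\ge v_0$.
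- (d) $|Q_0|\le1$, and $\|Q_0(a,\cdot)-Q^\circ(a,\cdot)\|_n\to0$ in probability for $a=0,1$. The fit $Q_0$ may depend on the data.

By (b), $w$ and the spectrum of $M_n$ lie in $[4,\bar w]$, where $\bar w=1/(0.15\cdot0.85)<8$.

**Example 2.2.** Let $W=(U,S)$, with $U$ uniform on $[0.15,0.85]$ and $S$ an independent random sign. Take $g(W)=U$, a binary outcome with mean $Q^\circ=1/2+(2A-1)S/4$, and $Q_0=Q^\circ$. Then Assumption 2.1 holds and $\psi_0=1/4$.

Let $Mf=wf-\mathbb E[wf]$ be the population operator on mean-zero square-integrable functions of $W$. Let $\mu$ and $\mu_n$ be the spectral measures defined by

$$\int f\,d\mu=\mathbb E[c^\circ f(M)c^\circ],\qquad \int f\,d\mu_n=\langle c_0,f(M_n)c_0\rangle_n.$$

The total mass of $\mu$ is $\psi_0$.

## 3 Irreversibility of Targeting

We call $\tau_k=\sum_{j<k}\delta_j^2$ the *clock* of a run.

**Lemma 3.1 (One-way Law).** *If $|\delta_j|\le1/16$ for all $j$, then $\ell_k(\lambda)=\lambda^{-1}\log p_k(\lambda)$ satisfies*

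$$\tfrac29\tau_k\le-\ell_k'(\lambda)\le2\tau_k\qquad\text{on }[4,\bar w].$$

Keeping the initial fit would require $\ell_k\approx0$ across the spectrum. Later steps can raise or lower $\ell_k$, but they can only steepen it.

Let $\mathcal R_n(\tau)$ be the closure of the set of states (1) with all $|\delta_j|\le1/16$ and clock at least $\tau$. Fix tolerances $0\le\eta_n\to0$, and let

$$\mathcal Z_n(\tau)=\{c\in\mathcal R_n(\tau):|Z(c)|\le\eta_n\}.$$

Repeating the step $\delta=-1/16$ shows that this set contains the *null root* $c=0$, which assigns the same treatment effect to every subject.

**Theorem 3.2 (Lower Bound for All Step Rules).** *There is $\gamma>0$, depending only on $\mathbf P_0$, such that for each fixed $\tau\ge0$,*

$$\sup_{c\in\mathcal Z_n(\tau)}\hat\Psi(c)\le\frac{\psi_0}{(1+\gamma\tau^2)^{1/4}}+o_P(1).\tag{2}$$

*Moreover,*

$$\sup_{c\in\mathcal Z_n(0)}L_n(c)=L_n(0)+o_P(1)=\mathbb E(e^\circ)^2+\int\frac{d\mu}{\lambda}+o_P(1).\tag{3}$$

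The theorem covers any batch rule, sample weights, inner solver or momentum scheme that produces steps of this size. It even covers an oracle that knows $Q^\circ$. Taking $\tau=0$ shows that, among reachable roots, the null root asymptotically has both the largest estimation error and the largest loss.

### 3.1 Convergence

We next determine how quickly STMLE advances the clock. For $\tau\ge0$, define

$$q_\tau(\lambda)=e^{a(\tau)\lambda-\tau\lambda^2/2},$$

where $a(\tau)$ is the unique number for which $\int q_\tau^2\,d\mu=\int q_\tau\,d\mu$. Put $c^\tau=q_\tau(M)c^\circ$, $u^\tau=M^{-1}(c^\tau-c^\circ)$ and

$$G(\tau)=\frac{2\operatorname{Var}\big(hc^\tau(e^\circ-hu^\tau)\big)}{\int\lambda q_\tau\,d\mu\,\int\lambda q_\tau^2\,d\mu}.$$

Let $\tau(t)$ solve $\tau'=G(\tau)$ with $\tau(0)=0$, and set $\psi(t)=\int q_{\tau(t)}^2\,d\mu$.

**Theorem 3.3 (Exact Limit).** *These functions are well defined for all $t\ge0$. They satisfy $\psi(0)=\psi_0$, $\psi(t)<\psi_0$ for $t>0$, and*

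$$\psi(t)\asymp(1+\tau(t))^{-1/2}\asymp(1+t)^{-1}.$$

*Let $\mathcal E$ be any search set, including $\mathbb R$. If $n,B\to\infty$ and $K/B\to t<\infty$, then in probability*

$$\tau_K\to\tau(t),\qquad\hat\Psi_{\rm ST}\to\psi(t),\qquad\sup_k\Delta(c_k)\to0.$$

**Remark 3.4.** The order $\tau^{-1/2}$ in (2) is thus attained. The proof also shows that, with probability tending to one, all fitted values stay bounded, every subproblem has an interior solution, and refinement converges geometrically. The failure occurs even though the optimization is well behaved.

### 3.2 Selecting the Worst Root

**Corollary 3.5 (Root Selection).** *Let $\mathcal E$ be small and $n,B\to\infty$. Then $\hat\Psi_{\rm ST}\to\psi_0$ in probability if and only if $K/B\to0$, and $\hat\Psi_{\rm ST}\to0$ in probability if and only if $K/B\to\infty$.*

*In the second case, the coverage of the EIF-based Wald interval tends to zero. The training loss then exceeds that of classical TMLE by $\int\lambda^{-1}d\mu+o_P(1)$, and $\int\lambda^{-1}d\mu\ge\psi_0/8$.*

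The ergodic bounds of [1] hold the data fixed and let the number of steps grow. In that regime the collapse occurs for every batch size.

**Theorem 3.6 (Fixed Data).** *Let $\mathcal E$ be small and $Q_0=Q^\circ$. There is a statistic $\Lambda_n=O_P(1/n)$ with the following property. With probability tending to one over the data, for every $B\ge1$,*

$$\limsup_{K\to\infty}\hat\Psi_{\rm ST}\le\Lambda_n\qquad\text{almost surely over the batches.}$$

## 4 Algorithmic Variants

Since the target is scalar, the doubly stochastic variant of [1] coincides with STMLE. We consider two other modifications.

### 4.1 S$^+$TMLE: Self-Paced Weights

S$^+$TMLE weights each observation by a function of its current loss and gradually raises all weights to one [1, Theorem 4.3]. Its first step can already cause permanent bias.

**Corollary 4.1.** *In Example 2.2, the initial losses take the values $1/16$ and $9/16$. Let $\mathcal E$ be small, and suppose the first step assigns these losses fixed weights $v_1\ne v_2$ in $[0,1]$. Then there is $\kappa>0$ such that, with probability tending to one, every root reached afterwards has $\hat\Psi\le\psi_0-\kappa$. This holds for every subsequent age schedule and any amount of refinement.*

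### 4.2 Universal Submodels

Replace $(I+\delta M_n)c$ by $e^{\delta M_n}c$, keeping $u=M_n^{-1}(c-c_0)$. Then $du/d\delta=c$ along the whole path, so this is the universal least favorable submodel of [5] for our loss. All iterates lie on one curve through $c_0$. With $\mathcal E=\mathbb R$, a full-batch step minimizes over that same curve whatever happened earlier. The damage in Theorem 3.3 can therefore be avoided by changing the submodel.

## 5 Conclusion & Future Work

For the linear VTE fluctuation under Assumption 2.1, mini-batch noise moves TMLE away from the correct root. With bounded steps, no later fluctuation can undo the move, and long runs select the worst reachable root.

Our results concern this target and submodel. They do not apply to the fixed submodels used for the other three benchmarks of [1], and short runs with large batches remain consistent. Theorem 3.2 does not cover restarts or averaging of fits. For unrestricted steps we treat only bounded $K/B$. Their long-run behavior, and that of logistic fluctuations, remain open.

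## References

[1] D. Li, F. Wang, and K. Gan. Never go full batch: Stochastic TMLE for large-scale debiased inference. *NeurIPS*, 2026.

[2] M. van der Laan and D. Rubin. Targeted maximum likelihood learning. *International Journal of Biostatistics*, 2(1), 2006.

[3] J. Levy, M. van der Laan, A. Hubbard, and R. Pirracchio. A fundamental measure of treatment effect heterogeneity. arXiv:1811.03745, 2018.

[4] D. Li and K. Gan. Targeted maximum likelihood learning: An optimization perspective. *NeurIPS*, 2025.

[5] M. van der Laan and S. Gruber. One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *International Journal of Biostatistics*, 12(1), 2016.

[6] Y. Liu, P. Lopatto, and I. Malenica. One-step TMLE for weighted average treatment effects. arXiv:2604.00198, 2026.

[7] G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 19(4), 1991.

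[8] Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[9] L. Ziyin, B. Li, J. Simon, and M. Ueda. SGD can converge to local maxima. *ICLR*, 2022.

[10] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

[11] M. Even, S. Pesme, S. Gunasekar, and N. Flammarion. (S)GD over diagonal linear networks: Implicit bias, large stepsizes and edge of stability. *NeurIPS*, 2023.

[12] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11, 1959.

[13] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, 1945.

# Appendix

## A Technical Background

We have $|c_0|,|c^\circ|\le4$ and $|e|\le2$. For complex $\zeta\notin[4,\bar w]$ and mean-zero $f$, direct substitution gives

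$$(M-\zeta)^{-1}f=\frac{f-\kappa}{w-\zeta},\qquad\kappa=\frac{\mathbb E[f/(w-\zeta)]}{\mathbb E[1/(w-\zeta)]}.\tag{4}$$

The same formula holds for $M_n$, with $P_n$ in place of $\mathbb E$. In particular, $M^{-1}$ and $M_n^{-1}$ have norm at most $1/2$ in the supremum norm.

For $x>0$, put $\omega_n(x)=P_n[(1+(w-4)/x)^{-1}]$. Since $w-4\ge16(g-1/2)^2$ and $g(W)$ has bounded density, $\mathbb E\omega_n(x)\lesssim\sqrt x$. For mean-zero $f$, Cauchy–Schwarz gives

$$(P_n|f|)^2\le\omega_n(x)\Big(\|f\|_n^2+x^{-1}\langle f,(M_n-4)f\rangle_n\Big).\tag{5}$$

The population version of (5) holds as well.

### A.1 The Spectral Edge

**Lemma A.1.** *For $0<x\le1$, we have $\mu([4,4+x])\asymp\sqrt x$.*

*Proof.* The subspace $\{f:\mathbb E[f\mid g(W)]=0\}$ is invariant under the self-adjoint operator $M$, which acts on it as multiplication by $w$. Projecting $c^\circ$ onto this subspace gives

$$\mu([4,4+x])\ge v_0\,\mathbf P_0(w\le4+x)\gtrsim\sqrt x.$$

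For the upper bound, let $f$ be the spectral projection of $c^\circ$ onto $[4,4+x]$. The population version of (5) gives

$$\|f\|^2=\mathbb E[fc^\circ]\le4\,\mathbb E|f|\lesssim x^{1/4}\|f\|.$$

Since $\|f\|^2=\mu([4,4+x])$, the claim follows. ∎

### A.2 Population Limits

**Lemma A.2.** *Uniformly over $p$ in any compact subset of $C[4,\bar w]$, the state $c=p(M_n)c_0$ satisfies, in probability,*

$$\hat\Psi\to\int p^2d\mu,\qquad Z\to\int p(1-p)\,d\mu,\qquad D\to\int\lambda p^2d\mu,$$

$$P_n[h(M_nc)r]\to\int\lambda p(1-p)\,d\mu,\qquad L_n\to\mathbb E(e^\circ)^2+\int\frac{(1-p)^2}{\lambda}d\mu.$$

*In particular, $\mu_n\to\mu$ weakly. Along a subsequence on which the convergence in Assumption 2.1(d) is almost sure, these limits hold almost surely, simultaneously for all compact sets.*

*Proof.* By induction, $\|M_n^jc_0-M^jc^\circ\|_n\to0$ for each $j\ge0$. The case $j=0$ follows from (d) and the law of large numbers. The inductive step uses

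$$M_nf_n-Mf=w(f_n-f)-P_n[w(f_n-f)]-(P_n-\mathbb E)[wf].$$

Let $f_1,f_2$ be polynomials and put $y_i=f_i(M_n)c_0$. Since $\mathbb E[h^2\mid W]=w$ and $\mathbb E[e^\circ\mid A,W]=0$, we obtain

$$P_n[y_1y_2]\to\int f_1f_2\,d\mu,\qquad P_n[h^2y_1y_2]\to\int\lambda f_1f_2\,d\mu,\qquad P_n[hey_1]\to0.$$

Also $P_ne^2\to\mathbb E(e^\circ)^2$. The bound $\|f(M_n)c_0\|_n\le4\|f\|_\infty$ and polynomial approximation extend these limits to continuous functions, uniformly on compact sets. Now substitute $r=e-hu$, where $u=f(M_n)c_0$ with $f(\lambda)=(p(\lambda)-1)/\lambda$.

Only countably many laws of large numbers were used, which gives the last assertion. ∎

### A.3 Root Profiles

Call $p(\lambda)=e^{\lambda\ell(\lambda)}$ a *$\tau$-profile* if $\int p^2d\mu=\int p\,d\mu$ and $\ell$ is Lipschitz on $[4,\bar w]$, with $\frac29\tau\le-\ell'\le2\tau$ almost everywhere.

**Lemma A.3.** *There is $\gamma>0$ such that every $\tau$-profile satisfies*

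$$\int p^2d\mu\le\psi_0(1+\gamma\tau^2)^{-1/4},\qquad\int\frac{(1-p)^2}\lambda d\mu\le\int\frac{d\mu}\lambda.$$

*If $\tau\ge1$, then also $0\le\ell(4)\lesssim1$ and $\int p^2d\mu\asymp\tau^{-1/2}$.*

*Proof.* The function $\ell$ vanishes at some $\lambda_*\in[4,\bar w]$, since otherwise $p^2-p$ has a strict constant sign. Hence $\ell(4)\ge0$ and $|\log p(\lambda)|\ge\frac89\tau|\lambda-\lambda_*|$. It follows that

$$|1-p(\lambda)|\ge1-e^{-|\log p(\lambda)|}\gtrsim\min(\tau,1)\,|\lambda-\lambda_*|.$$

By Lemma A.1, $\mu$ is not a point mass. Therefore

$$\psi_0-\int p^2d\mu=\int(1-p)^2d\mu\gtrsim\min(\tau^2,1).\tag{6}$$

Now let $\tau\ge1$. On $[4,4+1/\tau]$ we have $p^2\ge e^{8\ell(4)-32}$. On all of $[4,\bar w]$ we have $p\le e^{\bar w\ell(4)-\frac89\tau(\lambda-4)}$. Lemma A.1 yields

$$e^{8\ell(4)}\tau^{-1/2}\lesssim\int p^2d\mu=\int p\,d\mu\lesssim e^{\bar w\ell(4)}\tau^{-1/2}.$$

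Since $\bar w<8$, this gives $\ell(4)\lesssim1$ and $\int p^2d\mu\asymp\tau^{-1/2}$.

To obtain the first inequality, use this last estimate for $\tau$ above a large constant and (6) below that constant, with $\gamma$ sufficiently small. The second inequality follows from

$$\int\frac{p^2-2p}\lambda\,d\mu\le\Big(\frac14-\frac2{\bar w}\Big)\int p^2d\mu\le0.\qquad∎$$

### A.4 A Finite-Sample Bound

The next bound remains valid when the fit concentrates on a few observations. Let $\Omega_n=\{P_n[h^2/w]\le1.1\}$. Since $\mathbb E[h^2/w]=1$, the probability of $\Omega_n$ tends to one.

**Lemma A.4.** *On $\Omega_n$, every $c\in\mathcal R_n(\tau)$ with $|Z(c)|<1$ satisfies $\|c\|_n\lesssim1$. For every $x>0$ with $m_x:=\mu_n([4,4+x])>0$, it also satisfies*

$$\hat\Psi(c)\lesssim|Z(c)|+\omega_n(x)+\frac{e^{-\tau x}}{x\,m_x^2}.$$

*Proof.* Put $f=M_n^{-1}c$ and $N^2=P_n[h^2wf^2]$. Since $P_nf=0$,

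$$P_n[h^2cf]=N^2-P_n[h^2f]\,P_n[(w-6)f].$$

Cauchy–Schwarz gives $|P_n[h^2f]|\le\sqrt{1.1}\,N$. It also gives $|P_n[(w-6)f]|\le0.85N$, because $(w-6)^2\le4\le w$ and $|h|^{-1}\le0.85$. Hence

$$P_n[h^2cf]\ge\frac{N^2}{10}\ge\frac{\langle c,M_n^{-1}c\rangle_n}{10}\ge\frac{\|c\|_n^2}{80}.$$

On the other hand, $Z=P_n[ch(e+hM_n^{-1}c_0)]-P_n[h^2cf]$, and $h(e+hM_n^{-1}c_0)$ is bounded. Thus

$$\|c\|_n^2\lesssim P_n|c|+|Z|.\tag{7}$$

This proves $\|c\|_n\lesssim1$.

By continuity, it suffices to prove the second claim for $c=p(M_n)c_0$, with $p$ a finite product as in (1). Write $\ell=\lambda^{-1}\log p$. Some $\lambda'\in[4,4+x]$ has $p(\lambda')^2\le\|c\|_n^2/m_x$, so

$$\ell(\lambda')\le\tfrac18\log\max(1,\|c\|_n^2/m_x).$$

For $\lambda\ge4+2x$, Lemma 3.1 gives $\ell(\lambda)\le\ell(\lambda')-\frac29\tau x$. Using $4\le\lambda\le8$ and $m_x\le16$, we get $p(\lambda)^2\lesssim m_x^{-2}e^{-\tau x}$. Therefore

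$$\langle c,(M_n-4)c\rangle_n\le2x\|c\|_n^2+Cm_x^{-2}e^{-\tau x}.$$

Insert this into (5) and then into (7). Young's inequality absorbs the term $\omega_n(x)^{1/2}\|c\|_n$ and gives the claim. ∎

## B Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* We have $\lambda^{-1}\log(1+\delta\lambda)=\int_0^1\delta(1+s\delta\lambda)^{-1}ds$. Differentiating and summing gives

$$-\ell_k'(\lambda)=\sum_{j<k}\delta_j^2\int_0^1\frac{s\,ds}{(1+s\delta_j\lambda)^2}.$$

Since $|\delta_j\lambda|\le1/2$, each integral lies in $[2/9,2]$. ∎

*Proof of Theorem 3.2.* By the subsequence criterion for convergence in probability, we may work along a subsequence on which Lemma A.2 holds almost surely. Fix a sample path on which, in addition, $\Omega_n$ holds eventually and $\omega_n(x)$ converges to its mean for every rational $x>0$.

Choose any states in $\mathcal Z_n(\tau)$. Changing $\hat\Psi,L_n,Z$ by $o(1)$, we may replace them by finite products $c^{(n)}=p^{(n)}(M_n)c_0$ with clocks $\tau^{(n)}\ge\tau$. Write $\ell^{(n)}=\lambda^{-1}\log p^{(n)}$. Every subsequence has a further subsequence of one of the following two kinds.

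**Case I: $\tau^{(n)}\to\infty$.** For fixed rational $x\in(0,1]$, Lemmas A.1 and A.2 give $\liminf m_x>0$. Lemma A.4 then gives $\limsup\hat\Psi(c^{(n)})\lesssim\sqrt x$. Letting $x\downarrow0$ shows that $\|c^{(n)}\|_n\to0$.

**Case II: $\tau^{(n)}\to\tau'\in[\tau,\infty)$.** By Lemma 3.1, the functions $\ell^{(n)}$ are uniformly Lipschitz. They cannot tend to $+\infty$ along a subsequence, since $\|c^{(n)}\|_n\lesssim1$ and $\|c_0\|_n^2\to\psi_0>0$. If they tend to $-\infty$, then $\|c^{(n)}\|_n\to0$. Otherwise, Arzelà–Ascoli gives a subsequence on which $p^{(n)}\to p$ uniformly. Since $Z\to0$, Lemma A.2 shows that $p$ is a $\tau'$-profile.

When $\|c^{(n)}\|_n\to0$, we have $\hat\Psi\to0$ and $L_n(c^{(n)})-L_n(0)\to0$. When the limit is a profile, Lemmas A.2 and A.3 give the upper bounds in (2) and (3). Finally, $0\in\mathcal Z_n(0)$, and Lemma A.2 with $p=0$ gives the limit of $L_n(0)$. ∎

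## C Proof of Theorem 3.3

### C.1 The Limit Curve

Write $q_{a,s}(\lambda)=e^{a\lambda-s\lambda^2/2}$. We have

$$\frac{\partial}{\partial a}\log\frac{\int q_{a,s}^2\,d\mu}{\int q_{a,s}\,d\mu}\ge8-\bar w>0.$$

So $a(s)$ exists, is unique and smooth, and $a(0)=0$. The function $q_\tau$ is a $\tau$-profile with $-\ell'=\tau/2$. By Lemma A.3 and continuity, $m(\tau):=\int q_\tau^2d\mu$ satisfies $m(\tau)\asymp(1+\tau)^{-1/2}$, and $m(\tau)<\psi_0$ for $\tau>0$.

Both $M$ and $M_n$ have norm at most $16$ in the supremum norm. For entire $f$, Cauchy's coefficient bounds therefore give

$$\|f(M)c^\circ\|_\infty,\ \|f(M_n)c_0\|_\infty\le8\sup_{|z|\le32}|f(z)|.\tag{8}$$

Thus $c^\tau$ and $u^\tau$ are smooth in $\tau$ as elements of $L^\infty$, and $G$ is smooth.

We claim that $\|c^\tau\|_\infty\lesssim1$ uniformly in $\tau$. By (8), it suffices to consider large $\tau$. Use the contour formed by the rays

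$$\zeta=4-1/\tau+se^{\pm i\pi/8},\qquad s\ge0.$$

For each such $\zeta$, the values $w-\zeta$ lie in a cone of opening $7\pi/8$, and so do their reciprocals. Hence $|\mathbb E(w-\zeta)^{-1}|\gtrsim\mathbb E|w-\zeta|^{-1}$. Also $|w-\zeta|\gtrsim1/\tau$. Formula (4) gives $\|(M-\zeta)^{-1}c^\circ\|_\infty\lesssim\tau$.

With $z=\zeta-4$, we have

$$\log q_\tau(\zeta)=4\ell(4)+(\ell(4)-2\tau)z-\tau z^2/2.$$

On the contour, $\operatorname{Re}z^2\ge-C/\tau^2$. Lemma A.3 gives $0\le\ell(4)\lesssim1$. For large $\tau$ it follows that $|q_\tau(\zeta)|\lesssim e^{-\tau s/2}$. Since $q_\tau$ decays rapidly at infinity inside the sector, Cauchy's formula applies and yields

$$\|c^\tau\|_\infty\lesssim\int_0^\infty\tau e^{-\tau s/2}ds\lesssim1.$$

Consequently $u^\tau$ is uniformly bounded, and the variance in $G$ is at most $Cm(\tau)$. Conditioning on $(A,W)$ shows that it is at least $v_0\mathbb E[h^2(c^\tau)^2]\ge4v_0m(\tau)$. Both integrals in the denominator of $G$ are of order $m(\tau)$. Hence

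$$G(\tau)\asymp1/m(\tau)\asymp(1+\tau)^{1/2}.$$

The differential equation therefore has a global, strictly increasing solution with $(1+\tau(t))^{1/2}\asymp1+t$. This proves the assertions about $\psi$.

### C.2 The Iterates Stay Near the Curve

From here on, constants may also depend on $t$. For a state $c$, define

$$\theta=1-P_n[h(M_nc)r]/D,\qquad V=P_n[(hcr)^2]-Z^2.$$

At the states $q_{a,s}(M_n)c_0$, Lemma A.2 gives limits for $\hat\Psi,Z,D,\theta$, uniformly over compact sets of $(a,s)$. The limit of $Z$ vanishes only when $a=a(s)$. The limit of $\theta$ is

$$\bar\theta=2-\frac{\int\lambda q_{a,s}\,d\mu}{\int\lambda q_{a,s}^2\,d\mu}.$$

The variance $V$ also converges uniformly to its population counterpart. Indeed, $q_{a,s}$ and $(q_{a,s}-1)/\lambda$ are entire, so (8) bounds $c$ and $u$ uniformly and lets us truncate their power series. The induction in Lemma A.2 and the law of large numbers then give pointwise convergence. By (8), $V$ is Lipschitz in $(a,s)$ uniformly in $n$, so the convergence is uniform.

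Fix $T>\tau(t)+1$. On the curve $a=a(s)$, we have $\bar\theta\in[2-\bar w/4,\,2-4/\bar w]\subset(0,2)$. Choose $\eta>0$ and $\rho<1$ such that $|1-\bar\theta|\le\rho-\eta$ on the tube

$$\mathcal T=\{(a,s):0\le s\le T,\ |a-a(s)|\le\eta\}.$$

Put $\alpha=B^{-1/2}\log B$. There is a deterministic $\beta=\beta_n\to0$, with $\beta\ge\alpha$, such that with probability tending to one all five quantities are within $\beta$ of their limits on $\mathcal T$. Condition on such data. In particular, $|Z_0|\le\beta$.

Let $a_k=\sum_{j<k}\delta_j$. Call time $k$ *good* if $(a_k,\tau_k)\in\mathcal T$ and $\max_{j<k}|\delta_j|\le\sqrt\beta$. At a good time, expanding the logarithm gives

$$\sup_{|z|\le32}|p_k(z)-q_{a_k,\tau_k}(z)|=O(\sqrt\beta).$$

By (8), $c_k$ and $u_k$ are then bounded. The five quantities are within $o(1)$ of their limits at $(a_k,\tau_k)$, and $D_k$ is bounded away from zero.

Let $\xi_k$ and $\chi_k$ be the batch mean minus the full-sample mean of $hc_kr_k$ and $h^2c_k^2$, respectively. By Hoeffding's inequality, the probability that $|\xi_k|+|\chi_k|>\alpha$ at some good time $k<K$ is at most $4Ke^{-(\log B)^2/C}=o(1)$. Work outside this event.

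Put $y_k=|Z_k|+\alpha$. At a good time, the unconstrained batch minimizer is

$$\delta_k=\frac{Z_k+\xi_k}{D_k+\chi_k}=\frac{Z_k+\xi_k}{D_k}+O(y_k^2).\tag{9}$$

If $y_k$ is small, this lies in the interior of $2\mathcal E$ and is the actual step. Substituting $c_{k+1}=c_k+\delta_kM_nc_k$ and $r_{k+1}=r_k-\delta_khc_k$ gives

$$Z_{k+1}=Z_k-\delta_k\theta_kD_k-\delta_k^2P_n[h^2c_kM_nc_k]=(1-\theta_k)Z_k-\theta_k\xi_k+O(y_k^2).\tag{10}$$

For large $n$, induction now gives

$$|Z_k|\le\rho^k\beta+C\alpha\tag{11}$$

and shows that every time is good until $\tau_k$ exceeds $T$. To check the inductive step, suppose $k$ is good and (11) holds. Then $|\delta_k|=O(\beta)\le\sqrt\beta$, and (10) gives $|Z_{k+1}|\le\rho|Z_k|+C'\alpha$. Since $Z_k=o(1)$, compactness gives $a_k-a(\tau_k)=o(1)$. The next step can therefore leave $\mathcal T$ only through $s=T$.

### C.3 The Clock

Put $\varphi_k=[\theta_k(2-\theta_k)D_k^2]^{-1}$. Squaring (9) and (10) gives

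$$\delta_k^2+\varphi_k(Z_{k+1}^2-Z_k^2)=\frac{2(\xi_k^2+Z_k\xi_k)}{(2-\theta_k)D_k^2}+O(y_k^3).\tag{12}$$

We sum (12) over $k<j$, where $j$ is at most $K$ and at most the exit time from $\mathcal T$.

By (11), $\sum y_k^3=O(\beta^3+K\alpha^3)=o(1)$. Since $\varphi_{k+1}-\varphi_k=O(|\delta_k|)$, summation by parts shows that the terms containing $\varphi_k$ contribute $O(\beta^2+\sum y_k^3)=o(1)$.

The variables

$$\frac{2(\xi_k^2-V_k/B+Z_k\xi_k)}{(2-\theta_k)D_k^2}\,\mathbf 1\{k\text{ is good and (11) holds}\}$$

are martingale differences under the original law of the batches. Their conditional variances are $O(B^{-2}+\beta^2/B)$. Since $K=O(B)$, Doob's inequality makes their partial sums uniformly $o_P(1)$.

On the curve $a=a(s)$, the limit of $2V/((2-\theta)D^2)$ is $G(s)$. We conclude that, uniformly in $j$,

$$\tau_j=\frac1B\sum_{k<j}G(\tau_k)+o_P(1).$$

The function $G$ is Lipschitz on $[0,T]$, so the discrete Gronwall inequality gives $\tau_j=\tau(j/B)+o_P(1)$ uniformly. With probability tending to one there is therefore no exit by time $K$, and $\tau_K\to\tau(t)$.

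### C.4 Refinement

For full-batch steps, (9) and (10) hold with $\xi_k=\chi_k=0$ and $y_k=|Z_k|$. The same induction gives $|Z_{k+1}|\le\rho|Z_k|$ and $\sum_{k\ge K}|\delta_k|=O(\beta)$. All later times are good, and the states converge to an exact root at distance $o(1)$ from $c_K$.

Hence $\hat\Psi_{\rm ST}\to m(\tau(t))=\psi(t)$. Throughout the run, $\Delta(c_k)\le Z_k^2/D_k=O(\beta^2)$. ∎

## D Proof of Corollary 3.5

Suppose $K/B\to\infty$, and fix $\tau>0$. Choose $t$ with $\tau(t)>\tau$. Applying Theorem 3.3 to the first $\lfloor tB\rfloor$ steps shows that $\tau_K\ge\tau$ with probability tending to one. The output then lies in $\mathcal Z_n(\tau)$. Since $\tau$ is arbitrary, (2) gives $\hat\Psi_{\rm ST}\to0$.

Along any subsequence with $K/B\to t<\infty$, the limit is $\psi(t)>0$, and it equals $\psi_0$ only when $t=0$. This proves both equivalences.

When $\|c\|_n\to0$, the loss is $L_n(0)+o_P(1)$. By Appendix C with $K=0$, classical TMLE moves by $o_P(1)$, so its loss tends to $\mathbb E(e^\circ)^2$. The loss comparison follows from (3).

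Finally, let $D^*=2hcr+c^2-\hat\Psi$. The estimated standard error satisfies

$$\big(P_n(D^*)^2/n\big)^{1/2}\le P_n|D^*|\lesssim\|c\|_n\|r\|_n+\|c\|_n^2\to0.$$

Both endpoints of the Wald interval therefore tend to zero, whereas $\psi_0>0$. ∎

## E Proof of Theorem 3.6

**The clock diverges.** By the central limit theorem, $P_n[e/h]\ne0$ with probability tending to one. Fix such data. Since $P_nu=0$, every state satisfies

$$\|r/h\|_n=\|e/h-u\|_n\ge|P_n[e/h]|>0.$$

Suppose $|r_i/h_i|\le\eta|c_i|$ for all $i$, where $\eta\le1/16$. From $c=c_0+M_nu$ and $u=e/h-r/h$, we get

$$\|r/h\|_n\le2\eta\big(\|c_0\|_n+8\|e/h\|_n\big).$$

This is impossible for a sufficiently small $\eta$ that depends only on the data. At every state, some index $i$ therefore has $|r_i/h_i|>\eta|c_i|$.

The batch consisting of $B$ copies of $i$ has probability $n^{-B}$. If $c_i\ne0$, its step is $r_i/(h_ic_i)$ clipped to $2\mathcal E$. If $c_i=0$, tie-breaking gives $\delta=-2\bar\epsilon$. In both cases $|\delta|\ge\min(\eta,2\bar\epsilon)$. The conditional Borel–Cantelli lemma gives $\tau_K\to\infty$ almost surely.

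**The lowest eigenvalue has positive mass.** The $w_i$ are almost surely distinct and larger than $4$. Let $\lambda_1>4$ be the least eigenvalue of $M_n$, with eigenvector $f$. Then $(w_i-\lambda_1)f_i$ does not depend on $i$. This constant is nonzero, since otherwise the mean-zero vector $f$ would be supported on one index. So every $f_i$ is nonzero, and up to scale $f$ depends only on the propensities.

Condition on the propensities. Represent each $b^\circ(W_i)$ as a fair choice between two conditionally independent copies. By Assumption 2.1(c) and $|b^\circ|\le2$, the copies differ with probability at least $v_0/8$. The number $N$ of differing pairs therefore tends to infinity in probability.

By [13], a sum of $N$ nonzero numbers with independent fair signs takes any given value with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. Hence $\langle c_0,f\rangle_n=P_n[b^\circ f]\ne0$ with probability tending to one. On that event, $\mu_n(\{\lambda_1\})>0$.

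**Conclusion.** Apply Lemma A.4 with $x=\lambda_1-4$, $Z=0$ and $\tau=\tau_K\to\infty$. It gives

$$\limsup_{K\to\infty}\hat\Psi_{\rm ST}\le C\omega_n(\lambda_1-4)=:\Lambda_n.$$

Testing $M_n$ on a mean-zero vector supported on the two smallest values $w_{(1)},w_{(2)}$ gives $\lambda_1\le w_{(2)}$. By Assumption 2.1(b), $w_{(2)}-4=O_P(n^{-2})$. The function $\omega_n$ is increasing, and $\mathbb E\omega_n(R/n^2)\lesssim\sqrt R/n$ for every $R>0$. Thus $\Lambda_n=O_P(1/n)$. ∎

## F Proof of Corollary 4.1

In Example 2.2, $c^\circ=S/2$. The variable $(2A-1)Se^\circ$ is independent of $(A,W)$. It equals $1/4$ with probability $3/4$ and $-3/4$ with probability $1/4$.

Let $v$ denote the first-step weight of an observation. Since $\mathbb E|h|=2$,

$$P_n[vhc_0e]\to\tfrac3{16}(v_1-v_2)\ne0,\qquad P_n[vh^2c_0^2]\to\tfrac1{16}(3v_1+v_2)\,\mathbb Ew>0.$$

The first step is the ratio of these two quantities, clipped to $2\mathcal E$. It therefore converges in probability to some $\delta_*\ne0$. With probability tending to one, every later root lies in $\mathcal Z_n(\delta_*^2/2)$, and (2) gives the claim. ∎
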